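# Splitting a Random Latin Hypercube into Latin Hypercube Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Design-based subagging selects blocks of data according to a Latin hypercube design (LHD), and at fine resolutions most selected blocks are empty. We ask whether data collected on a uniformly random LHD with $n=Km$ runs can instead be split exactly into $K\ge2$ Latin hypercubes of $m\ge3$ runs. For a fixed number $d\ge3$ of factors and $n\to\infty$, this is possible with probability tending to one if $(K!)^d>K^{K(d-1)}$, and with probability tending to zero otherwise. No relation between $K$ and $m$ is needed. Above the threshold, an ordinary LHD and a sliced LHD with hidden slice labels are mutually contiguous, and we find the limit law of the number of splittings in every regime. When $m\to\infty$, the parts of a random splitting act as independent replicates for the mean of a square-integrable, nonadditive response. The results concern existence and distribution; no fast algorithm is claimed.

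**Keywords:** Computer experiment, Contiguity, Hypergraph factorization, Latin hypercube design, Sliced design, Subagging

## 1 Introduction

Latin hypercube designs are a standard way to choose the inputs of a computer experiment (McKay et al. 1979). They are also used to thin its output. Zhao, Amemiya and Hung (2018) cut each of $d$ input ranges into $m$ intervals and draw an $m$-run LHD of the resulting blocks. They fit a Gaussian process to the observations in these blocks and average over repeated draws. Since the blocks are drawn without regard to the data, they contain $n/m^{d-1}$ of the $n$ observations on average. This restricts $m$ to at most $n^{1/(d-1)}$, and near that limit almost all selected blocks are empty.

In this article we ask what happens when the LHDs are chosen to fit the data. If the data come from an ordinary random LHD, can they be used up exactly by Latin hypercube subsamples with no empty blocks? Minasny and McBratney (2006) search existing data for a single, approximately Latin subsample. Qian (2012) builds a complete splitting into the design beforehand and calls the result a sliced LHD. Our question is whether an ordinary LHD is already sliced.

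In combinatorial terms, a splitting is a decomposition of a random $K$-regular $d$-partite hypergraph into perfect matchings. Much is known about related models of fixed degree. Cooper et al. (1996) found the threshold for one perfect matching in a random regular hypergraph. Janson (1995) and Molloy et al. (1997) showed that random regular graphs are contiguous to unions of random perfect matchings, and Frieze and Pérez-Giménez (2026) obtain such contiguity for uniform hypergraphs. Our statements for fixed $K$ are the partite counterpart of this work, and we claim no priority for them.

Less is known when the degree grows. For graphs on $v$ vertices, Hollom et al. (2025) prove one direction of contiguity up to degree $v^{1/10}$, and they conjecture both directions for all degrees from $3$ to $v-3$. Decompositions of hypergraphs satisfying certain degree, incidence and exchange conditions are studied in arXiv:2612.35504.

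Our main contribution is a result with no restriction on the growth of the degree. We obtain existence, contiguity in both directions, and the number of decompositions up to a factor $1+o_P(1)$. The case $d=2$ proves the analogue for bipartite multigraphs of the conjecture of Hollom et al., although not their conjecture for simple graphs.

The proof borrows three ideas. Matching counts are projected on a small subgraph count, as in Janson (1994) and Gao (2023). Matchings are added one at a time with summable errors, as in Hollom et al. (2025). Very large degrees are treated by Fourier inversion, in the spirit of Kuperberg et al. (2017). In our model each added matching changes the distribution by order $1/k$ at degree $k$, which is not summable. The new step is to identify an exponential tilt that is preserved up to a summable error.

Section 2 fixes the notation and Section 3 describes the splitting scheme. The theorems are stated in Section 4, with numerical values in Section 5 and a discussion in Section 6. All proofs are in the appendices.

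## 2 Blocks of a Latin hypercube design

Let $\pi_1,\dots,\pi_d$ be independent uniform bijections from the runs $\{1,\dots,n\}$ to $\{0,\dots,n-1\}$, and let $P$ be their joint law. Run $t$ has inputs $x_{ti}=\{\pi_i(t)+U_{ti}\}/n$, where the $U_{ti}$ are independent uniform variables on $[0,1]$. These points form a Latin hypercube sample.

Suppose $n=Km$. The *level* of run $t$ in factor $i$ is $\lfloor\pi_i(t)/K\rfloor$. The $K$ runs with a common level in a factor form a *stratum*. A *block* is a vector of levels $x\in\{0,\dots,m-1\}^d$, and $H=(H_x)$ is the table of the numbers of runs in the blocks.

A *coincidence* is a pair of runs together with a pair of factors in both of which the two runs share a stratum. Let $X$ be the number of coincidences, and put

$$b=\binom d2,\qquad S=\frac1K\Big\{X-b\binom K2\Big\}.$$

The sum of the Pearson statistics of the $b$ two-way margins of $H$ equals

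$$2mS+bm(m-1).\tag{1}$$

## 3 Subagging via slicing

### 3.1 Slicings

A *transversal* is a set of $m$ runs that meets every stratum of every factor once. Its levels form an $m$-run LHD. A *slicing* is an ordered partition of the runs into $K$ transversals, called slices. Let $Z$ be the number of slicings.

There are $R=n!/(m!)^K$ ordered partitions into sets of size $m$. Each satisfies the requirement for one factor with probability $(K!)^m/R$. Hence

$$EZ=(K!)^{dm}R^{1-d}.\tag{2}$$

Let $Q$ be the law obtained by choosing one of these partitions uniformly and conditioning $P$ on its being a slicing. This is a random sliced LHD with the slice labels hidden. Its likelihood ratio is

$$\Lambda=\frac{dQ}{dP}=\frac{Z}{EZ}.$$

### 3.2 The procedure

*Step 1.* Record which runs share a stratum in each factor, and discard the numerical levels.

*Step 2.* Choose a slicing using only this record and independent randomization. A uniformly chosen slicing is one example.

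*Step 3.* Compute the estimator on each slice and average the $K$ results.

Every observation is used once. The expected number of pairs of runs in a common block is at most $K^2m^{2-d}/2$. When this tends to zero, the slices are, with probability tending to one, LHD-based block subsamples in the sense of Zhao et al. (2018), with no empty block.

## 4 Theoretical properties

Define

$$a_K=\frac{\log K!}{K\log K},\qquad K_d=\min\{K\ge2:\ a_K>1-1/d\}.$$

By Lemma 1 in Appendix A, $K\ge K_d$ is equivalent to $(K!)^d>K^{K(d-1)}$, and $K_d\sim e^d$ as $d\to\infty$. The first theorem says when Step 2 is possible.

**Theorem 1.** *Fix $d\ge2$. Let $n=Km\to\infty$, where $K\ge2$ and $m\ge3$ may vary arbitrarily with $n$.*

*(i) If $K\ge K_d$, then $P(Z>0)\to1$. Moreover, $P$ and $Q$ are mutually contiguous: a sequence of events has probability tending to zero under one if and only if it does under the other.*

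*(ii) If $d\ge3$ and $K<K_d$, then $P(Z>0)\le e^{-cn}$ for some $c>0$ and all large $n$.*

Thus $m$ can be as large as $n/K_d$, compared with $n^{1/(d-1)}$ for blocks drawn without regard to the data. Part (i) follows from the next theorem, which describes the number of slicings.

**Theorem 2.** *Fix $d\ge2$. The following limits hold under $P$.*

*(i) If $K\ge K_d$ is fixed and $m\to\infty$, then*

$$\Lambda\xrightarrow{d}\prod_{l\ge2}(1+\delta_l)^{\xi_l}e^{-\lambda_l\delta_l},$$

*where the $\xi_l$ are independent Poisson variables with means $\lambda_l$, and*

$$\lambda_l=\frac{\{(d-1)^l+(-1)^l(d-1)\}(K-1)^l}{2l},\qquad \delta_l=\frac{(-1)^l}{(K-1)^{l-1}}.$$

*(ii) If $m\ge3$ is fixed and $K\to\infty$, then*

$$\Lambda\xrightarrow{d}\prod_{s=2}^d\rho_s^{-f_s/2}\exp\{(1-\rho_s^{-1})\chi_s/2\},\tag{3}$$

*where $\rho_s=1+(-1)^s(m-1)^{1-s}$ and the $\chi_s$ are independent chi-squared variables with $f_s=\binom ds(m-1)^s$ degrees of freedom.*

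*(iii) If $K\to\infty$ and $m\to\infty$, at any relative rate, then*

$$\Lambda-\exp(S+b/4)\xrightarrow{P}0,\qquad S\xrightarrow{d}N(-b/2,\,b/2).$$

*Consequently, the total variation distance between $P$ and $Q$ tends to $2\Phi(\sqrt{d(d-1)}/4)-1$.*

In case (iii), the statistic (1) therefore carries asymptotically all the evidence about whether a design was generated with slices.

The last theorem shows that slicing provides replicates within an unreplicated experiment. Let $y_t=f(x_t)$, where $f\in L^2[0,1]^d$ may be, for example, a realized path of a Gaussian process. Put $\theta=\int f$, and let $\tau^2$ be the squared $L^2$ distance from $f$ to the additive functions. Write $\bar y$ for the overall mean, $\bar y_1,\dots,\bar y_K$ for the slice means, and $\hat s^2$ for their sample variance.

**Theorem 3.** *Fix $d\ge2$ and $f$ with $\tau>0$. Let $K\ge K_d$ and $m\to\infty$. Condition on $Z>0$ and choose the slicing as in Step 2. Then each slice is exactly a Latin hypercube sample of size $m$, and the following hold.*

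*(i) If $K$ is fixed, then $\sqrt K(\bar y-\theta)/\hat s\xrightarrow{d}t_{K-1}$.*

*(ii) If $K\to\infty$, then*

$$\sup_z\Big|\frac1K\sum_{l=1}^K1\{\sqrt m(\bar y_l-\bar y)\le z\}-P\{\sqrt n(\bar y-\theta)\le z\}\Big|\xrightarrow{P}0.$$

## 5 Numerical values

Table 1 evaluates the formulas of Section 4. For example, a large three-factor LHD can almost always be split into twelve Latin hypercubes when $12$ divides $n$, and almost never into eleven.

Table 1: Thresholds and limiting total variation distances

| $d$ | $K_d$ | $a_{K_d-1}$ | $a_{K_d}$ | Distance in Theorem 2(iii) |
|---|---|---|---|---|
| 3 | 12 | 0.6635 | 0.6703 | 0.46 |
| 4 | 42 | 0.7490 | 0.7502 | 0.61 |
| 5 | 131 | 0.7999 | 0.8001 | 0.74 |

## 6 Discussion

An ordinary random LHD contains a complete sliced structure once the number of slices reaches about $e^d$. Two boundary cases behave differently. For $d=2$, a slicing always exists by König's edge-colouring theorem. For $m=2$, a slice consists of two opposite blocks, so slicing forces all three-factor interactions of $H$ to vanish.

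Several questions remain. Our proofs give no efficient way to carry out Step 2. They keep $d$ fixed and do not cover optimized designs such as maximin LHDs. Theorem 3 concerns means and does not address the efficiency of estimated correlation parameters.

## Appendix A: Preliminaries

Constants $c,C>0$ may depend on $d$, and in Appendix B also on $K$. Besides classical limit theorems and inequalities, we use four results.

**(R1)** (Bristiel and Caputo 2024, Corollary 1.14.) The permanent of a nonnegative $K\times K$ matrix is at most the product of the $\ell_{1/a_K}$ norms of its rows.

**(R2)** (Janson 1995, Theorem 1.) Let $\Lambda=dQ/dP$. Suppose the joint factorial moments of counts $X_l$ converge to those of independent Poisson variables, with means $\lambda_l$ under $P$ and $\lambda_l(1+\delta_l)$ under $Q$, where $\delta_l>-1$. Suppose also that $E\Lambda^2\to\exp(\sum\lambda_l\delta_l^2)<\infty$. Then $\Lambda$ converges in law under $P$, jointly with the $X_l$, to $\prod(1+\delta_l)^{\xi_l}e^{-\lambda_l\delta_l}$, where $\xi_l$ is the limit of $X_l$. This product is almost surely positive, with mean one and second moment $\exp(\sum\lambda_l\delta_l^2)$.

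**(R3)** (Chatterjee 2007, Proposition 1.1.) If $T=\sum_tc_{t\sigma(t)}$, with $c_{tu}\in[0,1]$ and $\sigma$ a uniform permutation, then $P(|T-ET|\ge z)\le2\exp\{-z^2/(4ET+2z)\}$. In particular, $\|T-ET\|_p\le C_p\sqrt{1+ET}$.

**(R4)** (Owen 1997.) The mean of $f$ over a Latin hypercube sample of size $m$ has variance at most $\int f^2/(m-1)$.

**Lemma 1.** *The sequence $a_K$ is increasing, and $K_d\sim e^d$. If $K\ge K_d$, then $K>d$. If $d\ge3$, then $a_K\ne1-1/d$.*

*Proof.* Put $\phi(x)=(x-1)\log\{x/(x-1)\}$, so that

$$a_K=\frac{\sum_{j=2}^K\log j}{\sum_{j=2}^K\{\log j+\phi(j)\}}.$$

For $x\ge2$ we have $\phi>1/2$ and $0<\phi'\le1/\{2x(x-1)\}$. Thus $\phi'/\phi<1/(x\log x)$, so $\phi(x)/\log x$ decreases and $a_K$ increases. Stirling's formula gives $1/(1-a_K)=\log K+o(1)$, whence $K_d\sim e^d$.

The bound $K!\le K^{K-1}$ gives $a_K\le1-1/K$, which proves the third claim. Finally, $(K!)^d=K^{K(d-1)}$ forces $K-1$ to divide a power of $K$. Then $K=2$ and $d=2$. □

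Write $\nu_K$ and $Q_K$ for the laws of $H$ under $P$ and $Q$. Then $\nu_K(H)\propto1/\prod_xH_x!$, and $Q_K$ is the law of a sum of $K$ independent tables with law $\nu_1$. Since $Z$ is a function of $H$, we have $\Lambda=Q_K(H)/\nu_K(H)$.

If $M\sim\nu_1$, then

$$EMM^T=m^{1-d}\{I+(m-1)^{1-d}(\mathbf 1\mathbf 1^T-I)^{\otimes d}\}.\tag{4}$$

Hence the covariance of $M$ has eigenvalue $m^{1-d}\rho_s$ on the $f_s$-dimensional space of $s$-factor interactions, for $s\ge2$. It vanishes on constants and main effects.

## Appendix B: A fixed number of slices

Fix $K\ge K_d$. Put $a=a_K$, $\eta=da-(d-1)>0$ and $r=(K-1)^2$.

**Lemma 2.** *As $m\to\infty$, $E\Lambda^2\to\{(K-1)^dK^{1-d}/(K-d)\}^{r/2}$.*

*Proof.* Two ordered partitions into sets of size $m$ have a $K\times K$ table $T$ of intersection sizes. For independent uniform partitions its law is

$$p_0(T)=\frac{(m!)^{2K}}{n!\prod T_{uv}!}.$$

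If both partitions are required to slice one given factor, its law $p_1$ is that of a sum of $m$ independent uniform permutation matrices. By symmetry, the probability that a pair slices a random factor depends only on $T$. Bayes' formula and independence of the factors give

$$E\Lambda^2=\sum_Tp_1(T)^dp_0(T)^{1-d}.\tag{5}$$

Let $z_{uv}=(T_{uv}-m/K)/\sqrt m$ and $\Delta=\sum T_{uv}\log(KT_{uv}/m)$. Pinsker's inequality gives $\Delta\ge c|z|^2$. Stirling's formula gives $p_0(T)\ge cm^{-r/2}e^{-\Delta}$ for all $T$.

Set $A_{uv}=(KT_{uv}/m)^a$. By (R1), $\operatorname{per}A\le K^{aK}=K!$. Let $\omega$ be the law on permutation matrices with weights $\prod_uA_{u\sigma(u)}/\operatorname{per}A$. Then

$$p_1(T)=(\operatorname{per}A/K!)^me^{-a\Delta}\omega^{*m}(T)\le e^{-a\Delta}\omega^{*m}(T).$$

Differences of permutation matrices generate the lattice of integer matrices with zero row and column sums. This lattice has rank $r$ and covolume $K^{K-1}$, and the lattice local limit theorem applies to $p_1$.

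If all $T_{uv}\ge m/(2K)$, then $\omega$ dominates $2^{-K}$ times the uniform law. A sum of $m$ draws from $\omega$ thus contains a $\mathrm{Bin}(m,2^{-K})$ number of uniform summands, so $\omega^{*m}(T)\le Cm^{-r/2}$. The corresponding term of (5) is at most $Cm^{-r/2}e^{-c\eta|z|^2}$. All other tables have $\Delta\ge cm$, and their total contribution is at most $m^Ce^{-c\eta m}$.

Let $\phi_v$ be the centered normal density with covariance $I/v$ on the span of the lattice. Stirling's formula, and the local limit theorem with the two-factor case of (4), give uniformly for bounded $z$

$$p_0(T)\sim K^{K-1}m^{-r/2}\phi_K(z),\qquad p_1(T)\sim K^{K-1}m^{-r/2}\phi_{K-1}(z).$$

By the bounds above, (5) converges to $\int\phi_{K-1}^d\phi_K^{1-d}$. Since $K>d$, this has the stated value. □

*Proof of Theorem 2(i).* Let $X_l$ count the cycles with $l$ runs and $l$ strata in the incidence graph of runs and strata. Thus $X_2=X$. Consecutive strata belong to different factors, which allows $(d-1)^l+(-1)^l(d-1)$ sequences of factors. Each cycle has $2l$ descriptions.

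Under $P$ there are asymptotically $(Km)^l$ sequences of runs, and the required strata occur with probability asymptotic to $\{(K-1)/(Km)\}^l$. Hence $EX_l\to\lambda_l$.

Under $Q$, consecutive runs lie in different slices. There are $(K-1)^l+(-1)^l(K-1)$ sequences of slices. Each has asymptotically $m^l$ sequences of runs, with probability asymptotic to $m^{-l}$. Hence $E_QX_l\to\lambda_l(1+\delta_l)$.

The same counts factorize over disjoint cycles. Under either law, a subgraph with $v$ vertices and $e$ edges has expected count $O(m^{v-e})$, so overlapping cycles contribute $O(1/m)$. The joint factorial moments therefore converge as required. For $d=2$, the odd counts vanish identically and are omitted. Finally,

$$\sum_{l\ge2}\lambda_l\delta_l^2=-\frac r2\Big\{\log\frac{K-d}{K-1}+(d-1)\log\frac K{K-1}\Big\},$$

which matches Lemma 2. Now apply (R2). □

## Appendix C: Very many slices

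We show that there is $\kappa=\kappa(d)\ge1$ such that Theorem 2(ii) and (iii) hold when $K\to\infty$, $m\ge3$ and $K\ge m^\kappa$. Finitely many factors $m^C$ appear below. We choose $\kappa$ so that each is at most $K^{0.01}$.

Let $e_x$ be the indicator table of block $x$, and let $x^{(i)}$ keep the $i$th coordinate of $x$ and set the others to zero. A table with zero one-way margins is determined by its entries at the blocks with at least two nonzero coordinates. We use these $f=\sum_{s\ge2}f_s$ entries as coordinates. The unit vectors correspond to the tables

$$b_x=e_x+(d-1)e_0-\sum_ie_{x^{(i)}}.$$

Integer tables thus correspond to $\mathbb Z^f$, and norms change by a factor of at most $m^C$. By (4), the covariance $\Gamma$ of $M\sim\nu_1$ in these coordinates has eigenvalues in $[m^{-C},m^C]$.

Put $h=H-EH$. By Chebyshev's inequality, $|h|\le K^{0.55}$ with probability tending to one under both laws. For such $h$, let $v=\Gamma^{-1}h/K$, so that $|v|\le K^{-0.44}$. Let $\psi(z)=E\exp\{z^T(M-EM)\}$. We claim that

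$$|\psi(v+it)|\le\psi(v)(1-m^{-C}|t|^2),\qquad t\in[-\pi,\pi]^f.\tag{6}$$

Call $w=e_x+e_y-e_{x'}-e_{y'}$ a *swap* if $x',y'$ arise from $x,y$ by exchanging one coordinate. Call it *proper* if $x$ and $y$ differ in every coordinate. For a proper swap, pair each LHD table containing $x'$ and $y'$ with the table obtained by adding $w$. These pairs are disjoint, and their first members have total probability at least $m^{-2d}$. Tilting by $v$ changes probabilities by a factor between $1/2$ and $2$. Therefore

$$|\psi(v+it)|/\psi(v)\le1-cm^{-2d}\operatorname{dist}(t^Tw,2\pi\mathbb Z)^2.$$

A nonzero swap has the form $(e_p-e_q)\otimes(e_\xi-e_{\xi'})$, where $p\ne q$ are levels of one factor. As $m\ge3$, some $\zeta$ differs from both $\xi$ and $\xi'$ in every coordinate. Adding and subtracting $e_\zeta$ writes the swap as a sum of two proper swaps. Each $b_x$ is a sum of $d-1$ swaps, obtained by splitting off one coordinate at a time. Some proper swap therefore has $\operatorname{dist}(t^Tw,2\pi\mathbb Z)\ge\|t\|_\infty/(2d)$, which proves (6).

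Fourier inversion gives

$$Q_K(H)=(2\pi)^{-f}\int_{[-\pi,\pi]^f}\psi(v+it)^Ke^{-(v+it)^Th}\,dt.$$

For $|t|\le K^{-0.4}$, Taylor expansion shows that the integrand is

$$\exp\{-h^T\Gamma^{-1}h/(2K)-Kt^T\Gamma t/2+O(K^{-0.19})\}.$$

For other $t$, (6) bounds its modulus by $\exp(-K^{0.19})$ times its value at $t=0$. This is negligible, because $\det(2\pi K\Gamma)^{-1/2}\ge\exp(-K^{0.02})$. Hence $Q_K(H)=\{1+o(1)\}g_1(h)$ uniformly for $|h|\le K^{0.55}$, where $g_1$ is the $N(0,K\Gamma)$ density.

Let $g_0$ be the density, in the same coordinates, of an isotropic normal table with zero margins and variance $Km^{1-d}$ in each direction. Stirling's formula applied to $1/\prod H_x!$ gives $\nu_K(H)=\{1+o(1)\}c_ng_0(h)$ on the same set, with $c_n$ independent of $H$. There $g_0$ varies by a factor $1+o(1)$ across unit cubes, so summation gives $c_n\to1$. It also follows that, under $P$, $h$ can be coupled to a vector with density $g_0$ so that their coordinates differ by at most one with probability tending to one.

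Consequently $\Lambda=\{1+o_P(1)\}g_1(h)/g_0(h)$. This ratio is the product in (3), with $\chi_s$ equal to the squared norm of the $s$-factor component of $H$ divided by $Km^{1-d}$. By the coupling, these statistics are within $o_P(1)$ of independent chi-squared variables. This proves Theorem 2(ii).

If $m\to\infty$, the factors with $s\ge3$ tend to one, because $f_s(\rho_s-1)^2\to0$. The logarithm of the remaining factor is $(\chi_2-f_2)/(2m)-b/4+o(1)$, and $(\chi_2-f_2)/(2m)$ tends in law to $N(0,b/2)$. Since $\chi_2$ equals (1), both limits in Theorem 2(iii) follow.

## Appendix D: The intermediate range

Throughout this appendix $n=km$ and $k_0\le k\le m^\kappa$, where $k_0=k_0(d)$ is large. The symbol $\varepsilon_k$ denotes any quantity bounded in absolute value by $Ck^{-c}$, uniformly in $m$. In particular, $1/m=\varepsilon_k$. Put $\beta=1/(4\kappa)$.

### D.1 Adding one slice

Let $E$ refer to $H\sim\nu_k$, and put $Y_k=X-b\binom k2$, $S_k=Y_k/k$ and $\bar S=S_k-ES_k$. Then

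$$EY_k=-\frac b2\Big(1-\frac1m\Big)(k-1)+O(1/m),\qquad \operatorname{Var}Y_k=\frac{bn(k-1)^2(n-k)^2}{2(n-3)(n-1)^2}.\tag{7}$$

Indeed, two runs share a stratum of a given factor with probability $(k-1)/(n-1)$, which gives the mean. The centered indicator of sharing a stratum sums to zero over the pairs containing any given run. Such functions of pairs form an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. The centered indicator has squared norm $n(k-1)(n-k)/\{2(n-1)\}$. Schur orthogonality gives the variance for one pair of factors, and the counts for different pairs are pairwise independent.

For a function $\phi$ of a transversal $A$, let $\langle\phi\rangle$ be its sum over all transversals, divided by the expected number of transversals. Let $E^+$ refer to $H=G+M$, where $G\sim\nu_{k-1}$ and $M\sim\nu_1$ are independent. We identify a transversal with its table. Conditioning on a fixed set being a transversal gives

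$$E\langle\phi(H-A,A)\rangle=E^+\phi(G,M).\tag{8}$$

Put $D=D(A)=Y_k(H)-Y_{k-1}(H-A)$. This is the number of coincidences involving a run of $A$, minus $b(k-1)$. We have

$$E^+(D\mid G)=0,\qquad E^+(D^2\mid G)=b(k-1)+\frac{2Y_{k-1}(G)}{m-1},\qquad E^+|D|^p\le C_pk^{p/2}.\tag{9}$$

To see this, note that a pair of factors contributes $\sum_sW_{s\sigma(s)}$ coincidences, where $W$ is the two-way margin of $G$ and $\sigma$ is uniform. The permutations for different pairs are pairwise independent. The variance of such a sum is the squared norm of the doubly centered $W$, divided by $m-1$ (Hoeffding 1951). This gives the two identities. The moment bound follows from (R3), conditioning instead on $M$ and on one factor.

### D.2 Two transversals

Let $q_0$ be the hypergeometric law of the overlap of two uniform $m$-subsets of the runs. Let $q_1$ be the $\mathrm{Bin}(m,1/k)$ law, and put $L=q_1/q_0$ and $w=q_1L^{d-1}$. The argument for (5) gives

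$$E\langle\phi\rangle^2=\sum_jw(j)E_j\{\phi(A)\phi(A')\},\tag{10}$$

where $E_j$ conditions on two fixed sets with $|A\cap A'|=j$ being transversals.

**Lemma 3.** *The weights satisfy*

$$\sum_jw(j)\le1+\frac{b/2+\varepsilon_k}{k^2},\qquad\sum_jjw(j)=(1+\varepsilon_k)\frac mk,\qquad\sum_{j>mk^{-\beta}}w(j)\le Ce^{-\sqrt m/2}.$$

*Proof.* Let $J\sim q_1$, $\mu=m/k$, $u=j-\mu$ and $\ell=\log L$. In terms of falling factorials,

$$L(j)=\frac{m^j}{(m)_j}\,\frac{(n-m)^{m-j}}{(n-m)_{m-j}}\,\frac{(n)_m}{n^m}.$$

Since $e^{-j}\le(N)_j/N^j\le1$ for $j\le N$, we have $|\ell|\le m$. For $j\le m/2$,

$$\begin{aligned}\ell(j+1)-\ell(j)&=-\log\Big\{1-\frac{ku}{(k-1)m}\Big\}+\log\Big\{1+\frac{k(u+1)}{(k-1)^2m}\Big\}\\&=\frac um+O\Big(\frac{|u|+1}{km}+\frac{u^2}{m^2}\Big).\end{aligned}\tag{11}$$

The function $\ell_0(j)=(u^2-j)/(2m)$ has increments $u/m$, and the binomial moments give $\operatorname{Var}\ell_0(J)\le1/(2k^2)$. The Efron–Stein inequality bounds the variance of a function of $J$ by $\mu$ times its mean squared increment at a $\mathrm{Bin}(m-1,1/k)$ variable. Hence

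$$\operatorname{Var}(\ell-\ell_0)(J)\le C\mu\Big(\frac{\mu+1}{k^2m^2}+\frac{\mu+\mu^2}{m^4}\Big)+Cm^32^mk^{-m/2}=\frac{\varepsilon_k}{k^2},$$

where the last summand covers $j>m/2$. Thus $v=\operatorname{Var}\ell(J)\le(1+\varepsilon_k)/(2k^2)$.

Put $\tilde\ell=\ell(J)-E\ell(J)$ and $V=(J-\mu)^2/m$. Summing (11) from $\lfloor\mu\rfloor$, and using $|\ell|\le m$ when $j>m/2$, gives $|\tilde\ell|\le C(V+1/k+1/m)$. Bernstein's inequality and a union bound give

$$P(|J-\mu|\ge mx)\le2\exp\{-mx^2/(2/k+x)\},\qquad P(J\ge mx)\le2^mk^{-mx}.$$

Fix $C'$. Using the first bound for small $x$ and the second otherwise, we get $P(|J-\mu|\ge mx)\le2e^{-2C'mx^2}$ once $k_0$ is large. Hence $Ee^{C'V}\le3$. The first bound also gives $P(V>k^{-\beta})\le2\exp(-k^\beta/3)$.

Splitting at $V=k^{-\beta}$ and applying Cauchy–Schwarz, we obtain $E|\tilde\ell|^3e^{2d|\tilde\ell|}=\varepsilon_k/k^2$. Since $EL(J)^{-1}=1$, for $0\le q\le2d$ we have

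$$EL(J)^q=Ee^{q\tilde\ell}\,(Ee^{-\tilde\ell})^q=1+\tfrac12q(q+1)v+\varepsilon_k/k^2.$$

Taking $q=d-1$ gives the first claim. The same formula gives $\|L^{d-1}-1\|_2\le C/k$. Thus $|E(J-\mu)L^{d-1}|\le C\sqrt\mu/k=\mu\varepsilon_k$, which gives the second. The third follows from Cauchy–Schwarz and

$$P(J>mk^{-\beta})\le(ek^{\beta-1})^{mk^{-\beta}}\le e^{-\sqrt m}.\qquad\square$$

The next lemma shows that three sums over all transversals are essentially determined by the number of coincidences.

**Lemma 4.** *In $L^2(\nu_k)$,*

$$\|\langle1\rangle-1-\bar S/k\|_2=\varepsilon_k/k,\qquad\|\langle D\rangle-2\bar S\|_2=\varepsilon_k,\qquad\|(\langle D^2\rangle-bk)1\{S_k\le\sqrt m\}\|_2=k\varepsilon_k.$$

*Proof.* By (7)–(9), $E\langle1\rangle=1$ and $E\bar S^2=b/2+\varepsilon_k$, while

$$E\langle1\rangle\bar S=\frac{EY_{k-1}-EY_k}k=\frac{b/2+\varepsilon_k}k,\qquad E\langle D\rangle\bar S=\frac{E^+D^2}k=b+\varepsilon_k.$$

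Expanding the square and using Lemma 3 proves the first claim.

Since $E^+S_k^2\le C$, Cauchy–Schwarz and (9) give $E^+[D^2;S_k\le\sqrt m]=bk(1+\varepsilon_k)$. On expanding the other two squares, it is therefore enough to prove

$$E\langle D\rangle^2\le2b+\varepsilon_k,\qquad E[\langle D^2\rangle^2;S_k\le\sqrt m]\le b^2k^2(1+\varepsilon_k).\tag{12}$$

We use (10). As $|D|\le bkm$, Lemma 3 lets us discard $j>mk^{-\beta}$. So assume $j/m=\varepsilon_k$.

Under $E_j$, name each stratum by its run $s\in A$. It contains $r_s$ of the $n'=n-2m+j$ runs outside $A\cup A'$, where $r_s=k-1$ for $s\in A\cap A'$ and $r_s=k-2$ otherwise. These outside runs and the runs of $A'\setminus A$ are allocated uniformly and independently, and independently across factors.

For one pair of factors, let $W$ be the two-way table of the outside runs, and let $\Pi$ be the permutation matrix of $A'$. Then $\Pi$ is independent of $W$. It is the identity on $A\cap A'$ and uniform on the rest. Let $F$ be its number of fixed points on the rest, so that $F$ has mean and variance one. This pair of factors contributes

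$$\operatorname{tr}W+F-(k-1)\ \text{ to }D(A),\qquad\operatorname{tr}(\Pi^TW)+F-(k-1)\ \text{ to }D(A').$$

The hypergeometric moments of $W$ are

$$EW=\frac{rr^T}{n'},\qquad\operatorname{Cov}(W_{st},W_{s't'})=\frac{\Sigma_{ss'}\Sigma_{tt'}}{n'-1},\qquad\Sigma=\operatorname{diag}(r)-\frac{rr^T}{n'}.$$

Given $\Pi$, both traces have mean $k-2+j(k-1)/n'$. They are thus uncorrelated with $F$, and $E_jD(A)=E_jD(A')=\varepsilon_k$.

The matrix $\bar\Pi=E\Pi$ is an orthogonal projection of rank $j+1$ that fixes $\mathbf 1$. Also $0\preceq\Sigma\preceq kI$ and $\Sigma\mathbf 1=0$. It follows that $\operatorname{Var}\operatorname{tr}W\le k(1+\varepsilon_k)$ and

$$\operatorname{Var}\operatorname{tr}(\bar\Pi W)\le\operatorname{Cov}\{\operatorname{tr}W,\operatorname{tr}(\Pi^TW)\}=\frac{\operatorname{tr}(\Sigma\bar\Pi\Sigma)}{n'-1}\le(1+\varepsilon_k)\frac{jk}m.\tag{13}$$

Terms from different pairs of factors are uncorrelated. Indeed, given the allocation in their common factor, if there is one, they are independent with constant means. Therefore

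$$E_jD(A)D(A')\le b+(1+\varepsilon_k)bjk/m+\varepsilon_k,$$

and Lemma 3 gives the first part of (12).

For the second part, sum over pairs of factors to define

$$U=\sum\{\operatorname{tr}W-(k-1)\},\qquad U'=\sum\operatorname{tr}\{(\Pi-\bar\Pi)^TW\}.$$

By (R3), $F$ has bounded moments, and each of the three traces, after centering, has $L^6$ norm $O(\sqrt k)$. Interpolating between this bound and (13) shows that the centered $\operatorname{tr}(\bar\Pi W)$ has $L^4$ norm $\sqrt k\,\varepsilon_k$. Hölder's inequality now gives

$$\|D(A)D(A')-UU'\|_2=k\varepsilon_k.$$

The allocation of the outside runs determines $U$ and the number $X'$ of coincidences among those runs. Given this allocation, Hoeffding's formula bounds the second moment of $U'$ by

$$\frac1{m-j-1}\sum_{\text{pairs}}\sum_{s,t}\Big(W_{st}-\frac{n'}{m^2}\Big)^2\le\frac{2X'+bkm-b(k-2)^2}{m-j-1}.$$

The event $S_k\le\sqrt m$ implies $X'\le b\binom k2+k\sqrt m$, and on the latter event this bound is at most $bk(1+\varepsilon_k)$. Since $E_jU^2\le bk(1+\varepsilon_k)$, the second part of (12) follows. □

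### D.3 Proof of Theorem 2(iii)

By Appendix C and passage to subsequences, we may assume $K\le m^\kappa$. Fix a large $k_1\ge k_0$. We first let $K,m\to\infty$ and then let $k_1\to\infty$. Note that $\sum_{k>k_1}|\varepsilon_k|/k\le Ck_1^{-c}$.

*Step 1: the law of $S_K$.* Lemma 4 gives $\|\langle1-D/(2k)\rangle-1\|_2=\varepsilon_k/k$. Fix a real $t$, and put $\varphi_k=E\exp\{it(Y_k+bk/2)/K\}$ for $k\le K$. By (8),

$$\varphi_k=E^+\Big[e^{it\{Y_{k-1}(G)+b(k-1)/2\}/K}\Big(1-\frac D{2k}\Big)e^{it(D+b/2)/K}\Big]+\frac{\varepsilon_k}k.$$

Write $V_G=E^+(D^2\mid G)$. By (9) and Taylor expansion, the conditional mean of the last two factors given $G$ is

$$1+\frac{it}K\Big(\frac b2-\frac{V_G}{2k}\Big)-\frac{t^2V_G}{2K^2},$$

up to an error $O(k^{-3/2})$ in $L^1$. By (7) and (9), $E^+|V_G-bk|=k\varepsilon_k$. Hence

$$\varphi_k=\{1-bt^2k/(2K^2)\}\varphi_{k-1}+\varepsilon_k/k.$$

Since $\varphi_{k_1}\to1$, iteration gives $\varphi_K\to e^{-bt^2/4}$. Thus $S_K\xrightarrow{d}N(-b/2,b/2)$.

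*Step 2: a one-sided comparison.* Let $\Lambda_k=Q_k/\nu_k$ and $\Psi_k=\exp(S_k+b/4)$. We prove that

$$E(\Lambda_K-\Psi_K)_+\to0.\tag{14}$$

For fixed $k$, Appendix B gives the joint limit of $(\Lambda_k,X)$ as $m\to\infty$. Now let $k\to\infty$ in that limit. The factors with $l\ge3$ tend to one, because $\sum_{l\ge3}\lambda_l\delta_l^2=O(1/k)$. Since $\lambda_2=b(k-1)^2/2$, the factor with $l=2$ and the limit of $\Psi_k$ both have logarithm $(\xi_2-\lambda_2)/k-b/4+o_P(1)$. Lemma 2 supplies uniform integrability, so

$$\lim_{k_1\to\infty}\limsup_{m\to\infty}E(\Lambda_{k_1}-\Psi_{k_1})_+=0.\tag{15}$$

Realize all the $Q_k$ by partial sums $H_k=M_1+\dots+M_k$. The identities in (9) show that $Y_k$ is then a martingale with second moment $b\binom k2$. Fix $\gamma>0$, to be chosen below. Kill the process at the first $k>k_1$ for which $|S_k|>\gamma\log k$ or $|Y_k-Y_{k-1}|>k^{0.6}$.

By Doob's inequality, the first event occurs for some $k\in[2^i,2^{i+1})$ with probability $O(i^{-2})$. Given $M_k$, the increment $Y_k-Y_{k-1}$ is a sum of $k-1$ independent centered variables. Each is a sum of $b$ centered fixed-point counts and has bounded moments. A twentieth-moment bound gives probability $O(k^{-2})$ for the second event. The total probability of killing is therefore $O(1/\log k_1)$.

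Let $\Lambda'_k\le\Lambda_k$ be the density of the surviving part of $H_k$ with respect to $\nu_k$. By (8),

$$\Lambda'_k=1\{|S_k|\le\gamma\log k\}\big\langle1\{|D|\le k^{0.6}\}\Lambda'_{k-1}(H-A)\big\rangle.\tag{16}$$

We have $S_{k-1}(H-A)=S_k+(S_k-D)/(k-1)$. When both indicators equal one, it follows that

$$\Psi_{k-1}(H-A)\le(1+Ck^{-1.2})\,\Psi_ke^{S_k/k}\Big(1-\frac Dk+\frac{D^2}{2k^2}\Big).$$

The last factor is positive for every $D$, so an upper bound is obtained by summing it over all transversals. Lemma 4 and $ES_k=-b/2+\varepsilon_k$ give

$$\Big\langle1-\frac Dk+\frac{D^2}{2k^2}\Big\rangle=1-\frac{S_k}k+R_k,\qquad E[|R_k|;S_k\le\sqrt m]\le Ck^{-1-c_0},$$

where $c_0>0$ does not depend on $\gamma$.

Choose $\gamma<\min(c_0,0.2)$. On $\{|S_k|\le\gamma\log k\}$ we have $\Psi_k\le Ck^\gamma$ and, for large $k_1$, also $S_k\le\sqrt m$. Insert $\Lambda'_{k-1}\le\Psi_{k-1}+(\Lambda'_{k-1}-\Psi_{k-1})_+$ in (16). Using $e^x(1-x)\le1$ and (8), we obtain

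$$E(\Lambda'_k-\Psi_k)_+\le E(\Lambda'_{k-1}-\Psi_{k-1})_++\varepsilon_k/k.$$

Summing over $k$, adding the probability of killing and applying (15) proves (14).

*Step 3: conclusion.* For fixed $s>0$,

$$E[|\Lambda_K-\Psi_K|;|S_K|\le s]\le2E(\Lambda_K-\Psi_K)_++E[\Psi_K;|S_K|\le s]-Q(|S_K|\le s).$$

The first term on the right tends to zero. By Step 1, the second has a limit of at most one. By Chebyshev's inequality, $Q(|S_K|\le s)\ge1-b/(2s^2)$. The left side thus has upper limit at most $b/(2s^2)$. Since $S_K$ is tight under $P$, letting $s\to\infty$ gives $\Lambda_K-\Psi_K\xrightarrow{P}0$.

In both ranges of $K$, the total variation distance is $E(1-\Lambda)_+$. Its limit follows from the lognormal limit of $\Lambda$ by bounded convergence. □

## Appendix E: Proof of Theorem 1

(i) Every subsequence has a further subsequence covered by one part of Theorem 2. Along it, $\Lambda$ converges in law to a positive variable with mean one. Hence $P(Z=0)\to0$, and Le Cam's first lemma gives contiguity in both directions.

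(ii) Only finitely many $K$ are involved. By (2) and Stirling's formula,

$$\log EZ=\{da_K-(d-1)\}\,n\log K+O(\log n).$$

The coefficient is negative by Lemma 1, and $P(Z>0)\le EZ$. □

## Appendix F: Proof of Theorem 3

Condition on the record of Step 1 and on the slicing. The levels are attached to the strata by independent uniform permutations. Positions within different strata are independent, and each run is uniform within its interval. A slice takes one run from each stratum, so it is a Latin hypercube sample.

Fix $q\le K$ and choose $q$ distinct slices at random. We claim that their values of $\sqrt m(\bar y_l-\theta)$ converge to independent $N(0,\tau^2)$ variables. By (R4) and approximation in $L^2$, it suffices to treat polynomial $f$. An additive polynomial has slice-mean error $O(1/m)$. We may therefore assume that $f$ has zero mean and zero main effects, so that $\tau^2=\int f^2$.

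Attach independent uniform variables to the strata, and let their ranks within each factor give the levels. Let $v_t$ be the vector of variables attached to the strata of run $t$. Then $E|x_t-v_t|^2=O(1/m)$. Summing over one slice,

$$\sum_t\{f(x_t)-f(v_t)\}=\sum_{i=1}^d\sum_t\partial_if(v_t)(x_{ti}-v_{ti})+O_P(1).$$

Given all the variables of factor $i$, the terms of the inner sum are independent. They are centered because the $i$th main effect vanishes. Hence the whole difference is $O_P(1)$.

The $qm$ variables $f(v_t)$ are bounded and have a dependency graph of degree at most $d(q-1)$. Two of them are uncorrelated unless their runs share at least two strata. The expected number of such pairs in the chosen slices is $O(EX/K^2)=O(1)$. The central limit theorem for bounded variables with a dependency graph of bounded degree (Baldi and Rinott 1989), applied to linear combinations of the slice sums, proves the claim.

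Taking $q=K$ gives (i), since $\bar y$ is the average of the slice means.

For (ii), the cases $q=1,2$ show that the empirical distribution function of $\sqrt m(\bar y_l-\theta)$ converges in probability to $\Phi(\cdot/\tau)$ at every point, and hence uniformly. The same argument applied to the whole design as one slice gives $\sqrt n(\bar y-\theta)\xrightarrow{d}N(0,\tau^2)$, the familiar limit of Owen (1992) and Loh (1996). Conditioning on $Z>0$ does not change this limit, by Theorem 1. In particular, $\sqrt m(\bar y-\theta)\xrightarrow{P}0$, and (ii) follows. □
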